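\documentclass[aps,amsmath,onecolumn,amssymb,notitlepage]{revtex4-1}
\usepackage{amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{How much can noisy quantum systems learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wiebe and Granade conjectured that the ability of a small quantum system to learn is tied to error correction. We prove a quantitative form of this conjecture for arbitrary noise. Let $H$ be the largest $K$ such that a noisy memory, under perfect control, can keep a $K$-level quantum system for $K$ rounds. Every learner that reads a classical stream into this memory and then answers can be simulated with $H^2$ classical bits, up to the size of one observation and logarithmic factors. Some learner requires $\Omega(H)$ bits. We also show that $n$ sites with noise of quantum capacity $Q$ are worth at most $2^{nQ}\,\mathrm{poly}(n)$ bits in the same sense, even to a learner that chooses its experiments adaptively. Both upper bounds follow from a structure theorem. If none of $D\,\mathrm{polylog}(d)$ successive channels on $d$ levels can carry $D+1$ levels, then their composition can be replaced by a noiseless system of fewer than $2D$ levels and classical communication.
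\end{abstract}
\maketitle

\section{Introduction}

A few qubits can hold a summary of a data stream that would fill exponentially many classical bits~\cite{GKKRW}, and such savings are now known for standard learning tasks~\cite{Zhao}. The summary is fragile, however, and it must last as long as the stream does. Wiebe and Granade met this difficulty when they stored a Bayesian posterior in the amplitudes of a quantum state~\cite{WG}. Their updates could fail, and they proposed two remedies: caching a classical model of the posterior, and protecting it with a repetition code. This led them to conjecture a link between error correction and the capacity of a quantum system to learn. Here we ask how strong that link is. Can a noisy memory learn much more than its error-corrected part?

Lower bounds on the overhead of fault tolerance~\cite{FMS} do not answer this question. They concern schemes that must run arbitrary circuits, whereas a learner may use its noisy qubits directly. Nor is uncorrectable information obviously useless. It helps with learning from quantum data~\cite{Chen}, and for every $k$ there is a channel of zero quantum capacity whose $k$th power still preserves entanglement~\cite{PPTk}.

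We show that, for classical data, error correction determines the size of the quantum advantage up to a square. Let $H$ be the largest $K$ such that a $d$-level memory can keep $K$ levels for $K$ rounds. Consider learners that read $T$ observations of $b$ bits and then answer, with $T>H$ and $b\ge 2\log d$. The classical memory $m$ needed to simulate all of them to a small constant error obeys
\begin{equation}
\Omega(H)\le m\le O\big(H^2\,b\,\log^2\! d\,\log(dT)\big).\label{eq:main}
\end{equation}
The physical dimension enters only through its logarithm. The simulator is a general form of the classical caching in~\cite{WG}: it stores a checkpoint and the data received since then.

The main work is to identify what survives a long noisy process. Information that is preserved exactly is known to consist of a classical label and a noiseless subsystem~\cite{KI,HJPW,BNPV}. The same holds at infinite time under a fixed channel~\cite{FRT}, and approximately for almost idempotent channels~\cite{Kit}. A learner's dynamics change with every observation and need not have a spectral gap, and the exact structure theory is not robust in general~\cite{ILW}. Results on repeated channels with positive partial transpose~\cite{KMP,Park} treat a case in which nothing quantum survives. Closer to our purpose, Christandl, M\"uller-Hermes and Wolf~\cite{CMW} show that maps which break all entanglement with a small reference lower the Schmidt number at every step. For a qubit reference, their bound gives entanglement breaking after $d-1$ steps.

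Our Theorem~\ref{thm:chain} assumes only that no step admits a good code of dimension $D+1$. It brings the Schmidt number below $2D$, up to error $\epsilon$, in $O(D\log^2\!d\,\log(d/\epsilon))$ steps. We know of no earlier bound of this kind. The linear dependence on $D$ makes our simulation optimal, up to logarithmic factors, for a natural family of erasure channels.

\section{Noisy quantum agents}

We begin by saying what a learner is and what it means to simulate one. All systems are finite. Entropies are in nats unless stated otherwise, and $\log$ has base two.

\begin{definition}
Let $\cN$ be a channel on a memory with $d\ge2$ levels. A quantum agent with noise $\cN$ starts in a fixed pure state and runs for $T$ rounds. In round $t$ it receives a classical observation $o_t$, applies an instrument that depends on $t$ and $o_t$, and emits the outcome $a_t$. Then $\cN$ acts. The pair $(o_t,a_t)$ has at most $b\ge1$ bits. The agent is passive if it emits nothing before the last round.

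A classical agent with $m$ bits is defined in the same way, with $m$ noiseless bits and stochastic maps. It simulates a quantum agent within $\epsilon$ if their transcripts are within $\epsilon$ in total variation for every randomized rule that chooses $o_t$ from the transcript so far.
\end{definition}

This covers inference about any fixed or drifting latent variable, with the outputs serving as predictions or as settings for the next experiment. Classical bits held by a quantum agent are qubits that $\cN$ dephases. As is usual in the study of memory, computation within a round is unrestricted for both kinds of agent.

\begin{definition}\label{def:H}
A channel carries $K$ levels with error $\eta\in(0,1)$ if, with suitable encoding and decoding channels, it transmits half of a maximally entangled pair of $K$-level systems with entanglement fidelity at least $1-\eta$. The memory keeps $K$ levels for $\tau$ rounds with error $\eta$ if $\cN\mathcal A_\tau\cdots\cN\mathcal A_2\cN$ carries them for some channels $\mathcal A_t$. We write $H$ for the largest $K$ such that it keeps $K$ levels for $K$ rounds with error $\eta_0$.
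\end{definition}

Here $\eta_0\le1/2$ is a universal constant, fixed in Theorem~\ref{thm:lower}. Sending $K$ levels through $d$ levels gives fidelity at most $d/K$, so $1\le H\le 2d$.

We also need to measure how much entanglement does not fit in $D$ levels. For a bipartite vector $v$ with squared Schmidt coefficients $\lambda_1\ge\lambda_2\ge\cdots$, let $\theta_D(v)=\sum_{i>D}\lambda_i$. This is the squared distance from $v$ to the vectors of Schmidt rank at most $D$. For a positive operator $\rho$, put
\begin{equation}
\theta_D(\rho)=\min\Big\{\sum_i\theta_D(v_i):\ \rho=\sum_i\proj{v_i}\Big\}.
\end{equation}
Write $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$, and let $\delta=\sqrt{2-2F}$ be the Bures distance. We use three properties.
\begin{enumerate}
\item[(a)] $\theta_D$ is convex, is invariant under local isometries, and does not increase on average under local instruments. The last holds because a Kraus operator cannot raise a Schmidt rank.
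\item[(b)] $\theta_D(\rho)\le\Tr\rho\,(I-I\otimes\Pi)$ for every projector $\Pi$ of rank at most $D$.
\item[(c)] $\sqrt{\theta_D(\rho)}\le\sqrt{\theta_D(\rho')}+\delta(\rho,\rho')$ for states. Indeed, Uhlmann's theorem matches any decomposition of $\rho'$, padded with zeros, to one of $\rho$ with $\sum_i\|v_i-v_i'\|^2=\delta^2$.
\end{enumerate}

\section{Information loss without error correction}

Our aim in this section is to show that a channel which nearly preserves the mutual information of an entangled state must admit a code of corresponding size. Let $B$ be the output, $E$ the environment and $R$ a reference. If little information is lost, then $R$ can be regenerated from $B$ alone. We regenerate it many times, and each time we split the resulting state of $BE$ into pure states. Either the states being split have low rank, or they are codes, or splitting them lowers the entanglement between $B$ and $E$. The last cannot go on for long.

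The first lemma shows that regeneration can be repeated. One approximate recovery is provided by~\cite{FR,JRSWW}, and Li and Winter~\cite{LW} introduced the idea of iterating it. The triangle inequality bounds the squared error of $m$ iterations by $O(m^2\Delta)$, where $\Delta$ is the information lost. We need $O(m\Delta)$. The proof uses complex interpolation, as in~\cite{JRSWW}, and starts from a R\'enyi quantity of~\cite{BSW}.

\begin{lemma}\label{lem:repeat}
Let $\rho$ be a state on $RBE$ with $I(R;E|B)=\Delta$, and let $\sigma=\rho_{BE}$. There are a random real parameter $s$, channels $\cP_s:B\to RB$ and unitaries $U_s$ on $BE$ such that, with $\cT_s=\Tr_R\circ\cP_s$ and for all $m\ge0$,
\begin{equation}
\Ex_s\,\delta\big(U_s\rho U_s^\dagger,\cP_s(\sigma)\big)^2\le2\Delta,\qquad
\Ex_s\,\delta\big(\sigma,\cT_s^m(\sigma)\big)^2\le4m\Delta.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\Delta\le1$ and restrict $B$ to the support of $\sigma_B$. Powers are taken on supports, and identity factors are omitted. Every function of $z$ below is a finite sum of exponentials, so it is entire and bounded on vertical strips. Let
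\begin{equation}
\varphi(z)=\Tr\big(\rho^{1-z}\sigma^{z/2}\sigma_B^{-z/2}\rho_{RB}^{z}\,\sigma_B^{-z/2}\sigma^{z/2}\big).
\end{equation}
Then $\varphi(0)=1$ and $\varphi'(0)=-\Delta$. Clearly $|\varphi|\le1$ when $\Re z=0$. When $\Re z=1$, tracing out $E$ gives $\|\rho_{RB}^{1/2}\sigma_B^{-z/2}\sigma^{z/2}\|_2=1$, and the same holds for $\bar z$. Hence $|\varphi|\le1$ there too, by Cauchy--Schwarz. Thus $u=1-\Re\varphi$ is nonnegative and harmonic on the strip $0\le\Re z\le1$.

At a real point $x$, the Poisson kernels of the two boundary lines are
\begin{equation}
\frac{\sin\pi x}{2(\cosh\pi s\mp\cos\pi x)}\ \ge\ \frac{\sin\pi x}{2}\cdot\frac1{2\cosh\pi s}.
\end{equation}
The last factor is the kernel at $x=1/2$, so $u(x)\ge\frac12\sin(\pi x)\,u(1/2)$. Dividing by $x$ and letting $x\to0$ gives $\varphi(1/2)\ge1-2\Delta/\pi\ge1-\Delta$.

Draw $s$ with density $2/\cosh 2\pi s$. If $g(\frac12+is)=\overline{g(is)}$, the Poisson formula on $0\le\Re z\le\frac12$ reads
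\begin{equation}
g(1/4)=\Ex_s\,\Re\, g(is).\label{eq:poisson}
\end{equation}
Put $K_s=\sigma_B^{-is}\rho_{RB}^{1/2}\sigma_B^{is-1/2}$ and $\cP_s(X)=K_s(I_R\otimes X)K_s^\dagger$. This is a channel because $\Tr_RK_s^\dagger K_s=I_B$. Let $U_s$ be $\sigma^{-is}$, extended by the identity on the kernel of $\sigma$. The operator
\begin{equation}
G(z)=\sigma^z\sigma_B^{-z}\rho_{RB}^{1/2}\sigma_B^{z-1/2}\sigma^{1/2-z}
\end{equation}
satisfies $G(\frac12+is)=G(is)^\dagger$, so \eqref{eq:poisson} applies to $g(z)=\Tr\rho^{1/2}G(z)$. We have $g(1/4)=\varphi(1/2)$ and
\begin{equation}
|g(is)|\le\big\|(U_s\rho U_s^\dagger)^{1/2}K_s\sigma^{1/2}\big\|_1=F\big(U_s\rho U_s^\dagger,\cP_s(\sigma)\big).
\end{equation}
This proves the first inequality.

For the second, put $\xi=\sigma^{1/2}$ and $k=\sigma_B^{-1/4}\rho_{RB}^{1/2}\sigma_B^{-1/4}$. Since $k\ge0$, the map $\cS(X)=\Tr_R\,k(I_R\otimes X)k$ is positive semidefinite for the Hilbert--Schmidt inner product. Cauchy--Schwarz gives $\langle\xi,\cS\xi\rangle=\|G(1/4)\|_2^2\ge(1-\Delta)^2$. As $\|\xi\|_2=1$, Jensen's inequality yields
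\begin{equation}
\langle\xi,\cS^m\xi\rangle\ge(1-\Delta)^{2m}\ge1-2m\Delta.\label{eq:jensen}
\end{equation}
Write $\cS^m(X)=\sum_wk_wXk_w^\dagger$, where $k_w$ runs over all products of $m$ blocks $\langle r|k|r'\rangle$. Taking adjoints permutes these products, say $k_w^\dagger=k_{w^*}$. Set $A_w(z)=\sigma_B^{1/4-z}k_w\sigma_B^{z-1/4}$. The operators $A_w(is)$ are Kraus operators for $\cT_s^m$, and $A_w(\frac12+is)=A_{w^*}(is)^\dagger$. Therefore \eqref{eq:poisson} also applies to
\begin{equation}
h(z)=\sum_w\Tr\big(\xi A_w(z)\,\xi A_{w^*}(z)\big),
\end{equation}
and $h(1/4)=\langle\xi,\cS^m\xi\rangle$. The column of blocks $A_{w^*}(is)$ is an isometry. So $|h(is)|$ is at most the trace norm of the row of blocks $\xi A_w(is)\xi$, which is $F(\sigma,\cT_s^m(\sigma))$. Together with \eqref{eq:jensen}, this proves the second inequality.
\end{proof}

Next we describe how to split a state. Let $\cC\subseteq B\otimes E$ have orthonormal basis $u_1,\dots,u_N$, with $N\ge2$. Its \emph{pair ensemble} chooses $i<j$ uniformly, and then chooses uniformly among the six vectors
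$$u_i,\quad u_j,\quad (u_i\pm u_j)/\sqrt2,\quad (u_i\pm \mathrm{i}u_j)/\sqrt2.$$
Its mean is the maximally mixed state $\pi_\cC$ on $\cC$. Let
\begin{equation}
\chi(\cC)=S\big((\pi_\cC)_E\big)-\Ex\,S(v_E)
\end{equation}
be its Holevo information at $E$, where $v_E=\Tr_B\proj v$. Small $\chi$ is a weak form of decoupling, of the kind studied in~\cite{HW}. The following lemma converts it to full decoupling at a cost linear in $N$.

\begin{lemma}\label{lem:pair}
The state $\Gamma=N^{-1/2}\sum_i\ket i_A\otimes u_i$ satisfies $I(A;E)\le27N\chi(\cC)$.
\end{lemma}
\begin{proof}
We use the comparison of relative entropy with a quadratic form due to Gao and Rouz\'e~\cite{GR}. For Hermitian $Z$, let $\|Z\|_Y^2=\int_0^\infty\Tr Z(Y+r)^{-1}Z(Y+r)^{-1}\,dr$. This is decreasing in $Y$, and $\|Z\|_{cY}^2=\|Z\|_Y^2/c$. If $X,Y\ge0$ have equal traces and $X$ is supported within $Y$, then $S(X\|Y)=\int_0^1(1-x)\|X-Y\|^2_{(1-x)Y+xX}\,dx$. Since $\int_0^1\frac{1-x}{1+x}dx>\frac13$, it follows that
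\begin{equation}
S(X\|Y)\le\|X-Y\|_Y^2,\qquad\text{and}\qquad \|X-Y\|_Y^2\le3S(X\|Y)\ \text{ if }X\le2Y.\label{eq:bkm}
\end{equation}

Let $X$ be the block matrix with entries $X_{ij}=\Tr_B|u_i\rangle\langle u_j|$. A superscript $0$ denotes the block-diagonal part. Then
\begin{equation}
I(A;E)=\frac1NS(X\|X^0)+\frac1N\sum_iS\big(X_{ii}\,\|\,(\pi_\cC)_E\big).\label{eq:split}
\end{equation}
The basis vectors make up a third of the pair ensemble, so the second term is at most $3\chi(\cC)$.

Fix $i<j$ and let $W$ be the corresponding $2\times2$ block submatrix of $X$. Expand it in the three Pauli matrices as $W=I\otimes Y+\sum_PP\otimes Z_P$. The six vectors of this pair have marginals $Y\pm Z_P\le2Y$. Let $\chi_{ij}=\frac16\sum_{P,\pm}S(Y\pm Z_P\|Y)$. Since $W\le2W^0$, repeated use of \eqref{eq:bkm} gives
\begin{equation}
\|W-W^0\|^2_{W^0}\le3S(W\|W^0)\le3S(W\|I\otimes Y)\le6\sum_P\|Z_P\|_Y^2\le54\chi_{ij}.
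\end{equation}
The second step uses $S(W\|I\otimes Y)=S(W\|W^0)+S(W^0\|I\otimes Y)$. Summed over pairs, the left side equals $\|X-X^0\|^2_{X^0}$, which is at least $S(X\|X^0)$. By concavity of entropy, the mean of $\chi_{ij}$ is at most $\chi(\cC)$. The first term of \eqref{eq:split} is therefore at most $27(N-1)\chi(\cC)$.
\end{proof}

We can now show that entanglement beyond the size of the best code forces a loss of information.

\begin{theorem}\label{thm:step}
Let $\cN:M\to B$ be a channel between $d$-level systems that does not carry $D+1$ levels with error $\eta$. Let $\rho_{RM}$ be any state, and let $\Delta=I(R;M)-I(R;B)$ be the information lost when $\cN$ is applied. Then
\begin{equation}
\theta_D(\rho_{RM})\le\frac{400}{\eta}\sqrt{D\Delta\ln d}.
\end{equation}
\end{theorem}
\begin{proof}
Let $V:M\to BE$ be a Stinespring isometry and put $\rho=V\rho_{RM}V^\dagger$, so that $I(R;E|B)=\Delta$. Put $N=D+1$. For a state $X$ on $BE$, let $\ell(X)=\Tr X(I-VV^\dagger)$ be its weight outside the range of $V$. We first claim that every $N$-dimensional subspace $\cC$ of $B\otimes E$ satisfies
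\begin{equation}
\eta\le54N\chi(\cC)+3\ell(\pi_\cC).\label{eq:nocode}
\end{equation}

Take $\Gamma$ as in Lemma~\ref{lem:pair}. Relative entropy dominates $\delta^2$, so Uhlmann's theorem gives a decoding isometry $W$ on $B$ with $\|\Pi^\perp W\Gamma\|^2\le I(A;E)\le27N\chi(\cC)$, as in~\cite{SW}. Here $\Pi$ projects onto the maximally entangled state of $A$ and the decoded system. The map $\ket i\mapsto V^\dagger u_i$ is a contraction, so it is one Kraus operator of some encoding channel. That branch produces $\Gamma'=VV^\dagger\Gamma$. With $\ell=\ell(\pi_\cC)$, we have $\|\Gamma'\|^2=1-\ell$ and $\|\Gamma-\Gamma'\|^2=\ell$. The entanglement fidelity is thus at least
\begin{equation}
\|\Gamma'\|^2-\|\Pi^\perp W\Gamma'\|^2\ge1-\ell-2\big(27N\chi(\cC)+\ell\big).
\end{equation}
By hypothesis the fidelity is less than $1-\eta$, which proves \eqref{eq:nocode}.

Now apply Lemma~\ref{lem:repeat} and fix $s$. We define random unit vectors $v_0,v_1,\dots$ in $B\otimes E$. Draw $v_0$ from the eigenvectors of $\sigma$, weighted by their eigenvalues. Given $v_j$, write
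\begin{equation}
\cT_s(\proj{v_j})=\omega+\sum_\cC p_\cC\,\pi_\cC,\label{eq:peel}
\end{equation}
where $\omega\ge0$ has rank at most $D$ and each $\cC$ has dimension $N$. To obtain this form, repeatedly subtract the largest possible multiple of a projector onto $N$ eigenvectors with nonzero eigenvalues. Let $p_j=\sum_\cC p_\cC$. Draw $v_{j+1}$ from the pair ensemble of $\cC$ with probability $p_\cC$, and otherwise from the spectral decomposition of $\omega$. By induction, $\Ex\proj{v_j}=\cT_s^j(\sigma)$.

The channel $\cT_s$ acts only on $B$, so the state in \eqref{eq:peel} has the same $E$ marginal as $v_j$. By concavity, the expected entropy of this marginal falls by at least $\sum_\cC p_\cC\chi(\cC)$ from $v_j$ to $v_{j+1}$. The entropy always lies in $[0,\ln d]$. Multiplying \eqref{eq:nocode} by $p_\cC$ and summing over $\cC$ and $j<J$ gives
\begin{equation}
\eta\sum_{j=0}^{J-1}\Ex\,p_j\le54N\ln d+3\sum_{j=1}^J\ell\big(\cT_s^j(\sigma)\big).\label{eq:telescope}
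\end{equation}
Since $\sigma$ lies in the range of $V$, we have $\ell(X)\le1-F(\sigma,X)^2\le\delta(\sigma,X)^2$.

The $BE$ marginal of $\cP_s(\proj{v_j})$ is \eqref{eq:peel}. Applying (b) with the support of $\omega$, and then convexity, gives $\theta_D(\cP_s\cT_s^j(\sigma))\le\Ex\,p_j$ across the cut $R:BE$. By (a), (c) and the contractivity of $\delta$,
\begin{equation}
\theta_D(\rho_{RM})\le3\,\Ex\,p_j+3\,\delta\big(U_s\rho U_s^\dagger,\cP_s(\sigma)\big)^2+3\,\delta\big(\sigma,\cT_s^j(\sigma)\big)^2.
\end{equation}
Average over $j<J$ and over $s$. Equation~\eqref{eq:telescope}, Lemma~\ref{lem:repeat} and $N\le2D$ give
\begin{equation}
\theta_D(\rho_{RM})\le\frac1\eta\Big(\frac{324D\ln d}{J}+54J\Delta\Big).
\end{equation}
The theorem is trivial if $\Delta>6D\ln d$, and follows by letting $J\to\infty$ if $\Delta=0$. Otherwise take $J=\lceil\sqrt{6D\ln d/\Delta}\,\rceil$.
\end{proof}

For $\Delta=0$ the state has Schmidt number at most $D$, as the exact structure theory~\cite{KI,HJPW} predicts. Theorem~\ref{thm:step} shows that this consequence of the exact theory is robust, with only a logarithmic dependence on $d$.

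\section{Long-term quantum memory}

A memory has at most $2\ln d$ of mutual information to lose, so Theorem~\ref{thm:step} soon forces $\theta_D$ to be small. To simulate a long stream we need an exponentially small error. We obtain it from Gour's concurrence monotones~\cite{Gour}, using local filters in the manner of~\cite{Konrad} and a majorization step that appears in~\cite{Nik}.

\begin{theorem}\label{thm:chain}
Consider a process of $k$ stages on a $d$-level system. Each stage applies an instrument and then a channel, and both may depend on all outcomes so far. Let $\Phi_h$ be the completely positive map belonging to the full record of outcomes $h$. Suppose that none of the channels carries $D+1$ levels with error $\eta$, that $0<\epsilon<1$, and that
\begin{equation}
k\ge C\eta^{-2}D\log^2\!d\,\log(d/\epsilon),
\end{equation}
where $C$ is a universal constant. Then each $\Phi_h$ has Kraus operators $K_{h,i}$, and there are projectors $\Pi_{h,i}$ of rank less than $2D$, such that
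\begin{equation}
\sum_{h,i}\|(I-\Pi_{h,i})K_{h,i}\|_2^2\le\epsilon.\label{eq:kraus}
\end{equation}
These can be chosen to depend only on $\Phi_h$ and $D$, with at most $d^4+1$ values of $i$.
\end{theorem}
\begin{proof}
Run $k_0$ stages on half of a pure state, and let $R$ be the other half. The mutual information between $R$ and the memory together with the record starts at no more than $2\ln d$ and never increases. At some stage, therefore, the channel loses at most $2\ln d/k_0$ on average over the record. Apply Theorem~\ref{thm:step} to each conditional state, and use Jensen's inequality and (a). For a suitable $k_0=O(\eta^{-2}D\log^2\!d)$, the outputs decompose into vectors $v_i$ with
\begin{equation}
\sum_i\|v_i\|^2=1,\qquad\sum_i\theta_D(v_i)\le1/100.\label{eq:const}
\end{equation}
Here the index $i$ includes the record.

Put $L=2D$ and $c(v)=e_L(\lambda)^{1/L}$, where $e_L$ is the elementary symmetric polynomial and $\lambda$ lists the squared Schmidt coefficients of $v$. Regarding $v$ as a matrix, $c(v)=\|\wedge^Lv\|_2^{2/L}$. Hence $c(av)=|a|^2c(v)$ for scalars $a$, and any operator $A$ on $R$ satisfies
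\begin{equation}
c(Av)\le\|\wedge^LA\|^{2/L}\,c(v).\label{eq:filter}
\end{equation}
With $p=\|v\|^2$ and $\theta=\theta_D(v)$, we have $e_Lz^L\le\prod_i(1+\lambda_iz)\le(1+pz/D)^De^{\theta z}$ for all $z>0$. Taking $z=D/\theta$ and using $\theta\le p$ gives
\begin{equation}
L\,c(v)\le2\sqrt{2ep\theta}\le5\sqrt{p\theta}.\label{eq:cupper}
\end{equation}
This also holds when $\theta=0$.

We claim that $k_0$ stages take any unit vector $\psi$ to a decomposition in which the sum of $c$ is at most $c(\psi)/2$. This is clear if $\psi$ has Schmidt rank below $L$. Otherwise let $\lambda$ list its squared Schmidt coefficients, choose $\nu>0$ with $\sum_i\min(\lambda_i/\nu,1)=L$, and put $\mu_i=\max(\lambda_i,\nu)$. In the Schmidt basis let $A=\operatorname{diag}(\sqrt{L\mu_i})$. Then $A^{-1}\psi$ is a unit vector.

The vector $(\mu_1,\dots,\mu_L,0,\dots)$ has the same sum as $\lambda$ and majorizes it. Since $e_L$ is Schur concave, $\mu_1\cdots\mu_L\le e_L(\lambda)$, and so $\|\wedge^LA\|^{2/L}\le L\,c(\psi)$. Apply \eqref{eq:const} to $A^{-1}\psi$. The vectors $Av_i$ decompose the outputs for $\psi$, and \eqref{eq:filter}, \eqref{eq:cupper} and Cauchy--Schwarz give
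\begin{equation}
\sum_ic(Av_i)\le5\,c(\psi)\sum_i\|v_i\|\sqrt{\theta_D(v_i)}\le c(\psi)/2.
\end{equation}
This proves the claim.

Start from $\sum_{j=1}^d\ket{jj}$, for which $c\le d$, and apply the claim to each vector in $r$ successive groups of $k_0$ stages. Every vector obeys $\theta_{L-1}(v)\le d\lambda_L\le d\,c(v)$. Using (a) for any remaining stages, the unnormalized Choi matrices $J_h$ of the maps $\Phi_h$ satisfy $\sum_h\theta_{L-1}(J_h)\le d^22^{-r}$. Take $r=\lceil\log(d^2/\epsilon)\rceil$.

A decomposition of $J_h$ is a Kraus representation of $\Phi_h$. Choose one that attains $\theta_{L-1}(J_h)$. By Carath\'eodory's theorem it needs at most $d^4+1$ terms. Letting $\Pi_{h,i}$ project onto the leading $\min(L-1,d)$ left singular vectors of $K_{h,i}$ gives \eqref{eq:kraus}.
\end{proof}

The operators $\Pi_{h,i}K_{h,i}$ can be completed to an instrument by adding operators of rank one. The result is within $3\sqrt\epsilon$ of the whole process in diamond norm, and it can be implemented by sending a classical label and fewer than $2D$ noiseless levels. Thus the long-term quantum memory of a system exceeds its best code by less than one qubit. For $D=1$ the approximating process is entanglement breaking.

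\section{Classical simulation by checkpoints}

Theorem~\ref{thm:chain} tells a classical agent what to cache. After a long enough window, the state of the memory can be taken to lie in a small subspace, which is determined by the data in that window and a short label. The distant past affects only the coordinates within this subspace.

\begin{theorem}\label{thm:sim}
Suppose that the memory cannot keep $D+1$ levels for $\tau$ rounds with error $\eta$. Then for $0<\epsilon<1$ every passive quantum agent can be simulated within $\epsilon$ by a classical agent with
\begin{equation}
O\big(\eta^{-2}\,D\,\tau\,b\,\log^2\!d\,\log(dT/\epsilon)\big)
\end{equation}
bits. If $\tau=1$, the same holds for every quantum agent.
\end{theorem}
\begin{proof}
Let $k$ be the number of stages that Theorem~\ref{thm:chain} requires for error $(\epsilon/2T)^2$. Divide time into windows of $\tau k$ rounds. Each window before the last, together with a transcript $w$ for it, determines a completely positive map $\Phi_w$. Fix $K_{w,i}$ and $\Pi_{w,i}$ as in that theorem. Also fix a net of radius $\epsilon/2T$ on the unit sphere in the range of each $\Pi_{w,i}$, with at most $(6T/\epsilon)^{4D}$ points. None of these choices depends on the rule that generates the observations.

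A checkpoint consists of the previous window's transcript, an index $i$ and a point of the corresponding net. It specifies a pure memory state $\phi$. In the first window, $\phi$ is the initial state. The classical agent proceeds as follows.
\begin{enumerate}
\item Record the transcript $w$ of the current window. Draw each output from its exact conditional distribution, given the transcript so far and the starting state $\phi$.
\item At the end of each window but the last, draw $i$ with probability proportional to $\|K_{w,i}\phi\|^2$.
\item Project $K_{w,i}\phi$ with $\Pi_{w,i}$, normalize, and round to the net, choosing any net point if the projection vanishes. Store the result, with $w$ and $i$, as the new checkpoint.
\end{enumerate}
This uses $O(\tau kb+\log d+D\log(2T/\epsilon))$ bits, which is within the claimed bound.

It suffices to consider deterministic rules for the observations. When $\tau=1$, a window is then a process of the kind in Theorem~\ref{thm:chain}, with every channel equal to $\cN$. For a passive agent, a window is a sequence of $k$ channels of $\tau$ rounds each, none of which carries $D+1$ levels with error $\eta$. In both cases \eqref{eq:kraus} holds, with the sum taken over transcripts consistent with the rule.

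Steps 1 and 2 reproduce the quantum agent exactly. Step 3 changes the normalized state by an expected trace distance of at most
\begin{equation}
\Big(\sum_{w,i}\|(I-\Pi_{w,i})K_{w,i}\phi\|^2\Big)^{1/2}+\frac{\epsilon}{2T}\le\frac\epsilon T.
\end{equation}
Introducing these changes one window at a time, in chronological order, bounds the total error by $\epsilon$.
\end{proof}

The case $\tau=1$ can be stated in terms of the coherent information $I_c(\cN)$. This is the maximum of $S(B)-S(RB)$ over input states, measured here in bits.

\begin{corollary}\label{cor:cap}
Every quantum agent with noise $\cN$ can be simulated within $\epsilon$ using
$$O\big(2^{I_c(\cN)}\,b\,\log^4\!d\,\log(dT/\epsilon)\big)$$
bits. In particular, if the memory has $n$ sites that suffer independently from a fixed channel of quantum capacity $Q$, then $O(2^{nQ}\,b\,n^4(n+\log(T/\epsilon)))$ bits suffice.
\end{corollary}
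\begin{proof}
Let $\eta=1/(4\log 2d)$, and suppose that $\cN$ carries $K$ levels with error $\eta$. Then $K\le2d$. By the quantum Fano inequality, the reference and the decoded system have joint entropy at most $1+2\eta\log K\le3/2$ bits. The Araki--Lieb inequality and data processing give $I_c(\cN)\ge\log K-3$. Hence Theorem~\ref{thm:sim} applies with $\tau=1$ and $D=\lfloor8\cdot2^{I_c(\cN)}\rfloor$. For independent noise, the quantum coding theorem~\cite{Dev} gives $I_c(\cN)\le nQ$.
\end{proof}

The quantum capacity therefore bounds the exponent of the memory advantage, whether or not the agent makes any attempt to correct errors.

\section{Bayesian updating on encoded states}

We now show that a long-lived code always gives an advantage. This needs an argument, because Definition~\ref{def:H} promises only storage. Decoding in order to act on the data could cost a constant error in every round. The heralded updates of~\cite{WG} avoid this cost when the likelihoods are zero or one.

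We use the following theorem of Montanaro~\cite{Mon}. Alice holds $f$ and Bob holds $g$, both functions from $\{0,1\}^q$ to $\{\pm1\}$. They wish to sample from
\begin{equation}
p_{fg}(z)=\Big(2^{-q}\sum_x(-1)^{x\cdot z}f(x)g(x)\Big)^2.
\end{equation}
There is a constant $\epsilon_1>0$ such that any classical protocol that does so within total variation $\epsilon_1$ for all $f$ and $g$ must communicate $\Omega(2^q)$ bits, even with shared randomness.

\begin{theorem}\label{thm:lower}
There are universal constants $\eta_0,\epsilon_0,H_0>0$ with the following property. For every noise channel with $H\ge H_0$, some passive quantum agent with $T=H+1$ and $b\le2\log d$ cannot be simulated within $\epsilon_0$ unless the classical agent has $\Omega(H)$ bits.
\end{theorem}
\begin{proof}
Purify a protocol that keeps $H$ levels for $H$ rounds, including its encoder and decoder, to an isometry $U$. Let $\gamma=H^{-1}\sum_j\langle j|U\ket j$, a vector of the discarded systems. Then $\|\gamma\|^2$ is the entanglement fidelity, and
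\begin{equation}
\frac1H\sum_j\big\|U\ket j-\ket j\otimes\gamma\big\|^2=1-\|\gamma\|^2\le\eta_0.
\end{equation}
At least half of the levels have squared error at most $2\eta_0$. Choose $4\cdot2^q+1$ of them, with $2^q=\Omega(H)$. Call one of these $\bot$, and label the others $(x,\alpha,\beta)$ with $x\in\{0,1\}^q$ and $\alpha,\beta\in\{\pm1\}$. We also regard these labels as strings $j$ of $q+2$ bits.

The first observation is a uniformly random string $r$ of $q+2$ bits. The agent encodes the uniform superposition of the labelled levels, with signs $(-1)^{r\cdot j}$, and from then on runs the storage protocol. The next $2^q$ observations list the values of $f$, and the following $2^q$ list those of $g$. Each rules out a set $Z_t$ of two levels, namely those with the current $x$ and with $\alpha\ne f(x)$ or $\beta\ne g(x)$, respectively. Every level lies in at most two of these sets. The remaining observations are blank, except the last, which repeats $r$.

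Let $Q_t$ be the effect on the memory, at the start of round $t$, for the event that the rest of the storage protocol decodes to a level in $Z_t$. Before its storage operation, the agent applies an instrument whose successful branch has Kraus operator $I-Q_t$. On failure, it replaces the memory by the state that the encoded level $\bot$ would have at that time. Nothing is emitted.

To analyze the successful branch, we use the inequality
\begin{equation}
\|(I-Q)\phi-\psi\|^2\le\|\phi-\psi\|^2+\langle\psi|Q|\psi\rangle\qquad(0\le Q\le I),\label{eq:union}
\end{equation}
a form of the noncommutative union bound~\cite{Sen}. It follows from $\|(I-Q)u+Qv\|^2\le\langle u|(I-Q)|u\rangle+\langle v|Q|v\rangle$ with $u=\phi-\psi$ and $v=-\psi$.

Fix a chosen level $j$, and let $\psi$ and $\phi$ be its purified states without and with the updates. Then $\langle\psi|Q_t|\psi\rangle$ is the probability that the storage protocol decodes $j$ into $Z_t$. By \eqref{eq:union}, $\|\phi-\psi\|^2\le4\eta_0$ for as long as $j$ has not been ruled out. When $j$ is first ruled out, the norm of $\phi$ drops to at most $\sqrt{4\eta_0}+\sqrt{2\eta_0}$, and it never grows again. The branch in which all updates succeed therefore acts as
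\begin{equation}
\ket j\mapsto \mathbf 1[j\text{ is never ruled out}]\,\ket j\otimes\gamma+e_j,\qquad\|e_j\|\le4\sqrt{\eta_0}.
\end{equation}
The $e_j$ do not depend on $r$, and the signs of distinct levels are uncorrelated. So the error on the initial superposition has mean squared norm at most $16\eta_0$. The same argument, started at the first failure, shows that a run with a failure decodes to $\bot$ with probability $1-O(\sqrt{\eta_0})$.

In the last round the agent decodes, aborts if the result lies outside the span of the labelled levels, and removes the signs. Up to the errors above, the successful branch is now $\frac12\,2^{-q/2}\sum_x\ket{x,f(x),g(x)}$. The agent tests the last two labels against $\frac12\sum_{\alpha,\beta}\alpha\beta\ket{\alpha,\beta}$ and aborts if the test fails. Otherwise it measures $x$ in the Hadamard basis and emits the result. Up to total variation $O(\sqrt{\eta_0})$, it samples from $p_{fg}$ with probability $1/16$ and aborts otherwise.

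Suppose that a classical agent with $m$ bits simulates this one within $\epsilon_0$. Alice and Bob share $r$. Alice runs the simulator through the values of $f$ and sends its memory to Bob, who completes the run. They repeat this a constant number of times, and Bob keeps the first result that is not an abort. For small enough $\eta_0$ and $\epsilon_0$, this samples within $\epsilon_1$ of $p_{fg}$ using $O(m)$ bits. Hence $m=\Omega(2^q)=\Omega(H)$.
\end{proof}

Combining the two directions gives the result stated in the introduction.

\begin{corollary}\label{cor:main}
For every noise channel, every passive quantum agent can be simulated within $\epsilon_0$ using $O(H^2b\log^2\!d\,\log(dT))$ classical bits. If $H\ge H_0$, then some passive agent with $T=H+1$ and $b\le2\log d$ requires $\Omega(H)$ bits.
\end{corollary}
\begin{proof}
By definition, the memory cannot keep $H+1$ levels for $H+1$ rounds with error $\eta_0$. Apply Theorem~\ref{thm:sim} with $D=H$ and $\tau=H+1$, and then Theorem~\ref{thm:lower}.
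\end{proof}

For some noise the bounds meet. Take $n\ge3$ sites of prime dimension $p\ge n$, and in each round erase a uniformly random set of $s<n/2$ of them. Quantum MDS codes keep $p^{n-2s}$ levels forever~\cite{GBR}, so $H\ge p^{n-2s}$. On the other hand, a random set of $s$ surviving sites has the same distribution as the erased set, so subadditivity gives $I_c\le(n-2s)\log p$. By Corollary~\ref{cor:cap} and Theorem~\ref{thm:lower}, this memory is worth $p^{n-2s}$ classical bits, up to factors polynomial in $b$, $\log d$ and $\log T$. In particular, the exponent $I_c(\cN)$ in Corollary~\ref{cor:cap} cannot be lowered in general.

\section{Conclusion}

We have shown that the link between learning and error correction proposed in~\cite{WG} holds for every noise channel, and that it is quantitative. The classical memory that a noisy quantum system can replace is fixed, up to a square and logarithmic factors, by the size and lifetime of its best code. The reason is that entanglement which lasts for many rounds fits, to within one qubit, into a system of the size that the memory can protect. Everything else acts as short-term memory and can be replaced by a buffer of recent observations.

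These results have limits. The simulation saves memory but not computation time, and it requires the observations to be classical. The lower bound assumes perfect control and uses a sampling task on an ordered stream. We have also not closed the gap between $H$ and $H^2$. It would close if the factor $D$ could be removed from the number of stages in Theorem~\ref{thm:chain}, and we do not know whether this is possible.

\end{document}
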